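\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Lt}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Desc}{\textnormal{\textsc{Descend}}}
\newcommand{\Corr}{\textnormal{\textsc{Correct}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Sample Complexity Bounds for Stochastic Root Finding\\ without Stability or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
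Stochastic approximation (SA) solves an equation $\E f(\theta,x)=0$ from a stream of samples. Its finite-sample theory requires a stable mean flow, a monotonicity-type condition, or smoothness. A Lipschitz equation can be well posed with none of these properties: it is enough that its generalized Jacobians be uniformly nonsingular. In this paper, we show that a quantitative form of this condition also suffices for optimal learning. We give a single-pass two timescale algorithm with accuracy-independent stepsizes and $\cO(d)$ memory. From any initial point and one Markov trajectory, it reaches mean-square error $\epsilon$ with $\cO(\tau\nu^2\sigma^{-2}\epsilon^{-1})$ expected samples, plus a dimension-free term logarithmic in $1/\epsilon$. Here $\tau$ is the mixing time, $\nu$ is the noise at the root and $\sigma$ is the nonsingularity constant. The leading term is minimax optimal, and one more correction step gives the Polyak--Ruppert covariance. A version that needs neither $\sigma$ nor $\tau$ has the same asymptotic behavior for every coercive equation with nonsingular Clarke Jacobians. As applications, we obtain $\cO(\epsilon^{-1})$ sample complexity for nonmonotone stochastic variational inequalities with the uniform P-property and for projected Shapley equations.
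\end{abstract}

\section{Introduction}

Many problems in learning and equilibrium computation ask for a root of $F(\theta)=\E f(\theta,x)$, where $\theta\in\R^d$ and the samples $x$ arrive one at a time. The recursion of \citet{rm} follows the mean flow $\dot\theta=F(\theta)$, and it succeeds when this flow is stable. Stability is much stronger than well-posedness. Even an orthogonal linear system can make both $\dot\theta=F(\theta)$ and $\dot\theta=-F(\theta)$ diverge.

The classical remedy is a Newton gain \citep{ruppert}, developed further in the Zap algorithms \citep{zap,zapnl,meyn}. Their guarantees are asymptotic, and they rest on differentiability of $F$ or on structure particular to Q-learning. Gradient descent on $\norm F^2$ has finite-sample guarantees, but these depend on a smoothness constant \citep{loizou}. Constraints and maximizations destroy smoothness. Nonsingularity of the generalized Jacobian still gives an inverse function theorem \citep{clarke}, but Newton's method can then fail even without noise \citep{kummer}.
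\begin{itemize}
\item \emph{Our first question is whether {\bf nonsingularity alone}, with neither stability nor smoothness, allows a linear-memory algorithm to find the root with optimal and dimension-free sample complexity.}
\end{itemize}

For stable smooth equations, averaging attains the optimal asymptotic covariance \citep{pj}. It needs neither a matrix estimate nor knowledge of the conditioning of the problem.
\begin{itemize}
\item \emph{Our second question is whether this {\bf optimal covariance} survives the loss of stability and smoothness.}
\end{itemize}

An important test case is the variational inequality with the uniform P-property. This is a standard condition for uniqueness of equilibria beyond monotonicity \citep{fp,po}. For linear complementarity problems, it is equivalent to unique solvability for every right-hand side \citep{cps}. Projected SA can be unstable on this class, and we know of no sample complexity bound for a single-pass method that covers it.
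\begin{itemize}
\item \emph{Our last question is whether this {\bf whole class} can be learned at the rate known for strongly monotone problems.}
\end{itemize}

\subsection{Our Contributions}

We answer the three questions affirmatively. Our starting point is the analysis of TDC and Greedy-GQ by \citet{xl}. They keep both stepsizes constant, represent the residual by an auxiliary iterate, and control the accuracy through mini-batches of consecutive Markov samples. Their Greedy-GQ argument also uses uniform nonsingularity of a family of matrices. What makes this approach useful here is that the parameter is frozen during a batch. The Markov error can therefore be bounded \emph{without any continuity in the parameter}, which our Jacobians lack.

For general Lipschitz equations, we prove the sample complexity $\cO(\tau\nu^2\sigma^{-2}\epsilon^{-1})+\cO(\log(1/\epsilon))$ and a matching lower bound for the first term (Theorems~\ref{thm:main} and~\ref{thm:lower}). To our knowledge, this is the first finite-sample guarantee for SA under nonsingularity alone. The main new component is a matrix-free substitute for the Newton step. It changes $F$ by any prescribed vector up to a small \emph{relative} error, and the noise at the root does not enter it.

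For asymptotic efficiency, we show that one more such step recovers the optimal first-order behavior with an $\cO(N^{-3/4})$ remainder (Theorem~\ref{thm:eff}). With parameters chosen from $N$ alone, the first-order behavior holds under purely qualitative hypotheses (Theorem~\ref{thm:clarke}).

For equilibrium problems, we verify our assumptions for variational inequalities with the uniform P-property and for zero-sum Markov games with linear function approximation (Corollaries~\ref{cor:vi} and~\ref{cor:game}).

\subsection{Related Work}

\textbf{SA with stability or monotonicity.} \citet{cm} survey finite-sample bounds based on Lyapunov functions. \citet{mou} obtain instance-optimal bounds for contractions, and \citet{yl} study monotone root finding. Weak Minty conditions \citep{ddj} allow a limited amount of nonmonotonicity. Roots of sample-average equations have an asymptotic theory under nonsmooth regularity conditions \citep{kr}, but that theory does not supply a streaming solver.

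\textbf{Smooth equations with nonsingular Jacobians.} The closest work in its aims is the Zap line cited above, including the inversion-free Zap Zero algorithm of \citet{meyn}. \citet{nesterov} gives global complexity bounds for deterministic equations with a Lipschitz Jacobian. \citet{fz} use rank conditions to prove global convergence for smooth moment equations.

\textbf{Nonsmooth problems.} Semismooth Newton methods \citep{qs} converge superlinearly in a neighborhood whose size is not controlled by the condition number. Convex hulls of nearby gradients were introduced by \citet{goldstein}. They lead to dimension-free stationarity bounds \citep{zhang} and to nearly linear local rates for noiseless minimization \citep{dj}. Our innermost loop is the online-to-nonconvex conversion of \citet{cmo}, applied to one linear functional of $F$ and adapted to Markov data. Our auxiliary iterate uses the recursive difference estimator of \citet{sarah}. The last correction step follows Le Cam's idea of one-step estimation.

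\textbf{Projected Bellman equations.} Greedy-GQ was proposed by \citet{maei}. Its finite-sample analyses concern stationary points under smooth policies \citep{xl,wzz}. Convergence of linear Q-learning to the root is known under stability conditions \citep{melo,limlee,leelim}.

\section{Root Finding with Markovian Samples}

Let $(x_j)_{j\ge0}$ be a Markov chain on a standard Borel space, with kernel $P$, stationary law $\pi$ and arbitrary initial state. Let $f(\theta,x)\in\R^d$ be jointly measurable, and set $F(\theta)=\E_\pi f(\theta,x)$. Norms are Euclidean or spectral, and $\Lt X=(\E\norm X^2)^{1/2}$.

\begin{assumption}[Mixing]\label{a:mix}
For some integer $\tau\ge1$, we have $\sup_x d_{TV}(P^\tau(x,\cdot),\pi)\le1/4$.
\end{assumption}

\begin{assumption}[Lipschitz samples]\label{a:lip}
Each map $f(\cdot,x)$ is $1$-Lipschitz, and $\sup_x\norm{f(0,x)}<\infty$.
\end{assumption}

The constant $1$ is a normalization, since $f$ can be divided by its Lipschitz constant. By Rademacher's theorem, the Jacobians $\nabla f(\cdot,x)$ and $\nabla F$ exist almost everywhere. From each sample, our algorithm requests at most two values of $f(\cdot,x)$ or one product $\nabla f(\theta,x)^\top u$. The product oracle must be measurable, and for each $x$ it needs to be correct only for almost every $\theta$.

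\begin{assumption}[Nonsingularity]\label{a:ns}
There are $\sigma\in(0,1]$, $r\in(0,\infty]$ and a Lebesgue null set $\mathcal N$, outside which $F$ is differentiable, such that for every $\theta$,
\[
\smin(A)\ge\sigma\quad\text{for all }A\in\operatorname{conv}\{\nabla F(\theta'):\norm{\theta'-\theta}\le r,\ \theta'\notin\mathcal N\}.
\]
\end{assumption}

This is Clarke's condition with an explicit radius. It holds with $r=\infty$ if $F$ or $-F$ is strongly monotone, or if $\theta+F(\theta)$ is a contraction in some norm. It holds with $r=\sigma/\Lambda$ if $\nabla F$ is $\Lambda$-Lipschitz and $\smin(\nabla F)\ge2\sigma$. It imposes no sign condition on eigenvalues.

\begin{lemma}\label{lem:inv}
Under Assumptions~\ref{a:lip} and~\ref{a:ns}, $F$ is a bijection and $\norm{F(\theta)-F(\theta')}\ge\sigma\norm{\theta-\theta'}$ for all $\theta,\theta'$.
\end{lemma}

We write $\theta^*$ for the root, $\nu=\sup_x\norm{f(\theta^*,x)}$ for the noise there, and $R_0=\norm{F(\theta_0)}$ for the initial residual.

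Transposed products play an essential role. Let $F(\theta)=S\theta-e_1$, where $S$ is the cyclic shift $Se_i=e_{i+1}$. Then $\sigma=1$ and $\theta^*=e_d$. Consider a method that starts at $0$ and stays in the span of observed values of $F$. After $k<d$ evaluations it remains in $\operatorname{span}(e_1,\dots,e_k)$, whatever its stepsizes or momentum.

\section{Two Timescale Root Finding with Constant Stepsizes}

We describe the algorithm from the inside out and then give its sample complexity.

\subsection{Algorithm}

Given a unit vector $u$, Algorithm~\ref{al:desc} decreases $\ip uF$ while moving a distance at most $\delta$. A fast iterate $v$ learns the direction, and the parameter follows it slowly. We fix
\[
n=\lceil256/\sigma^2\rceil,\qquad \beta=1/\sqrt n,\qquad g=\tau\lceil\log_2(32/\sigma)\rceil .
\]

\begin{algorithm}[H]
\caption{$\Desc(\theta,u,\delta)$}\label{al:desc}
\begin{algorithmic}[1]
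\STATE $\vartheta_0=\theta$, $v_1=0$, $\alpha=\delta/n$
\FOR{$i=1,\dots,n$}
\STATE Advance the chain $g$ steps and let $x$ be its state
\STATE Draw $\lambda_i$ uniformly from $[0,1]$ and $z_i$ uniformly from $\{z:\norm z\le\sigma\delta/16\}$
\STATE $q_i=\nabla f(\vartheta_{i-1}+\lambda_i\alpha v_i+z_i,\,x)^\top u$
\STATE $\vartheta_i=\vartheta_{i-1}+\alpha v_i$
\STATE $v_{i+1}=$ projection of $v_i-\beta q_i$ onto the unit ball
\ENDFOR
\STATE \textbf{Output:} $\vartheta_n$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{al:corr} seeks a point $\theta^+$ with $F(\theta^+)\approx F(\theta)-y$. Its auxiliary iterate $w_t$ tracks the part of $y$ that has not yet been removed. Every mini-batch below consists of the next unused consecutive samples.

\begin{algorithm}[H]
\caption{$\Corr(\theta,y,\eta)$, for $\eta\in(0,1]$}\label{al:corr}
\begin{algorithmic}[1]
\STATE $\theta^0=\theta$, $w_0=y$, $t=0$, $M=\lceil64\tau/(\sigma\eta)+256\tau/\eta^2\rceil$
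\WHILE{$\norm{w_t}>\eta\norm y/2$}
\STATE $\delta_t=\frac12\min\{r,\sigma\norm{w_t}\}$
\STATE $\theta^{t+1}=\Desc(\theta^t,w_t/\norm{w_t},\delta_t)$
\STATE $w_{t+1}=w_t+\frac1M\sum_j\big(f(\theta^{t+1},x_j)-f(\theta^t,x_j)\big)$, over a mini-batch of size $M$
\STATE $t\leftarrow t+1$
\ENDWHILE
\STATE \textbf{Output:} $\theta^t$
\end{algorithmic}
\end{algorithm}

The main algorithm measures the residual with a mini-batch and then removes it.

\begin{algorithm}[H]
\caption{Two Timescale Root Finding}\label{al:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, number of rounds $K\ge1$, batch parameter $N\ge1$
\FOR{$k=0,\dots,K-1$}
\STATE $N_k=\lceil1296\tau/\sigma^2+4^{k+1-K}N\rceil$
\STATE $y_k=\frac1{N_k}\sum_jf(\theta_k,x_j)$, over a mini-batch of size $N_k$
\STATE $\theta_{k+1}=\Corr(\theta_k,y_k,1/8)$
\ENDFOR
\STATE \textbf{Output:} $\theta_K$
\end{algorithmic}
\end{algorithm}

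The method stores a constant number of vectors and never projects $\theta$. The target accuracy affects only $K$ and the outer batch sizes.

\subsection{Convergence Analysis}

The running time of Algorithm~\ref{al:corr} is random, so we bound the expected number of samples. Skipped samples are counted.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:mix}--\ref{a:ns}, Algorithm~\ref{al:main} satisfies
\[
\E\norm{\theta_K-\theta^*}^2\le\frac{2R_0^2}{16^K\sigma^2}+\frac{162\,\tau\nu^2}{\sigma^2N}.
\]
For an absolute constant $C$, its expected number of samples is at most
\[
\frac{4N}3+C\tau\log\frac2\sigma\left(\frac K{\sigma^4}+\frac{R_0+K\sigma\nu}{\sigma^3r}\right).
\]
In particular, take the least positive integers $N\ge324\tau\nu^2/(\sigma^2\epsilon)$ and $K\ge\log_{16}(4R_0^2/(\sigma^2\epsilon))$. Then $\E\norm{\theta_K-\theta^*}^2\le\epsilon$, and the expected sample complexity is
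\[
\cO\left(\frac{\tau\nu^2}{\sigma^2\epsilon}\right)+\widetilde\cO\left(\frac\tau{\sigma^4}+\frac{\tau(R_0+\sigma\nu)}{\sigma^3r}\right),
\]
where $\widetilde\cO$ hides only the factor $K\log(2/\sigma)$.
\end{theorem}

The error consists of a geometrically decaying transient and a variance term set by the batch size. The dimension appears in neither. Instability and nonsmoothness affect only the additive part of the complexity. The other part is unavoidable even for scalar linear equations, as a standard two-point argument shows.

\begin{theorem}\label{thm:lower}
Let $\tau\ge1$ be an integer, $\sigma\in(0,1]$, $\nu>0$ and $\epsilon\le\nu^2/(64\sigma^2)$. There are two scalar linear problems with slope $\sigma$, noise at most $\nu$ and mixing time at most $2\tau$ with the following property. Any sequential estimator with mean-square error at most $\epsilon$ on both uses at least $\tau\nu^2/(128\sigma^2\epsilon)$ expected samples on one of them.
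\end{theorem}

\begin{proof}[\bf Proof Sketch of Theorem~\ref{thm:main}]
The full proof is in Appendix~\ref{app:main}. It has three steps.

\noindent\textbf{Step 1:} The fast iterate competes with the best fixed direction for the \emph{average} Jacobian along its path. This average is nonsingular, so $\ip uF$ decreases by $\Omega(\sigma\delta)$ in expectation.

\noindent\textbf{Step 2:} We use the auxiliary iterate itself as the Lyapunov function and obtain
\[
\E_t\norm{w_{t+1}}^2\le\norm{w_t}^2-\Omega(\sigma\delta_t\norm{w_t}).
\]
This inequality bounds the number of iterations, the path length and the sum of squared steps. The last two control the bias and the variance of the tracking error. Hence Algorithm~\ref{al:corr} has error at most $\eta\norm y$, however small $y$ is.

\noindent\textbf{Step 3:} The outer residuals then satisfy
\[
\Lt{F(\theta_{k+1})}\le\tfrac14\Lt{F(\theta_k)}+\cO\big(\nu\sqrt{\tau/N_k}\big).
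\]
The noise term carries no factor of $1/\sigma$. We unroll this recursion and apply Lemma~\ref{lem:inv}.
\end{proof}

\section{Two Timescale Root Finding with Optimal Covariance}

We next sharpen the leading constant and remove the need to know $\sigma$, $r$ and $\tau$.

\subsection{Algorithm}

Algorithm~\ref{al:eff} spends almost all its samples on one batch at a preliminary estimate.

\begin{algorithm}[H]
\caption{Root Finding with a Final Correction}\label{al:eff}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$ and an integer $N\ge3$
\STATE Obtain $\bar\theta$ from Algorithm~\ref{al:main} with $K=\lceil\frac34\log_4N\rceil$ and batch parameter $4^K$
\STATE $y=\frac1N\sum_jf(\bar\theta,x_j)$, over a mini-batch of size $N$
\STATE \textbf{Output:} $\hat\theta=\Corr(\bar\theta,y,N^{-3/8})$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Let $\xi^*=\frac1N\sum_jf(\theta^*,x_j)$, summed over the batch in line 3. Let $\Sigma$ be the long-run covariance of $f(\theta^*,x_j)$ under the stationary chain.

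\begin{theorem}\label{thm:eff}
Under Assumptions~\ref{a:mix}--\ref{a:ns}, Algorithm~\ref{al:eff} uses $N+\cO(N^{3/4}\log N)$ expected samples, and
\[
\Lt{\hat\theta-F^{-1}(-\xi^*)}=\cO(N^{-3/4}).
\]
The hidden constants are polynomial in $\tau,1/\sigma,1/r,\nu,R_0$ and do not depend on $d$. If $F$ is differentiable at $\theta^*$ with Jacobian $A$, then
\[
N\,\E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\top\big]\to A^{-1}\Sigma A^{-\top}.
\]
\end{theorem}

The limit is the Polyak--Ruppert covariance, although $A$ need not be Hurwitz. The expansion itself also holds when the root lies on a kink.

For the next result, recall that the Clarke Jacobian $\partial F(\theta)$ is the convex hull of all limits of $\nabla F(\theta')$ as $\theta'\to\theta$.

\begin{theorem}\label{thm:clarke}
Let Assumptions~\ref{a:mix} and~\ref{a:lip} hold. Suppose that $\norm{F(\theta)}\to\infty$ as $\norm\theta\to\infty$, and that every matrix in every $\partial F(\theta)$ is nonsingular. Then $F$ is a homeomorphism. Run Algorithm~\ref{al:eff} with the parameter values $\sigma=r=1/\log N$ and $\tau=\lceil\log N\rceil$. With probability tending to one it terminates after $(1+o(1))N$ samples, and
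\[
\sqrt N\big(\hat\theta-F^{-1}(-\xi^*)\big)\to0\quad\text{in probability.}
\]
If $F$ is differentiable at $\theta^*$ with Jacobian $A$, then $\sqrt N(\hat\theta-\theta^*)$ converges in law to the centered Gaussian with covariance $A^{-1}\Sigma A^{-\top}$.
\end{theorem}

\begin{proof}[\bf Proof Sketch of Theorems~\ref{thm:eff} and~\ref{thm:clarke}]
The full proofs are in Appendix~\ref{app:eff}.

\noindent\textbf{Step 1:} Both $\bar\theta-\theta^*$ and $y$ have size $\cO(N^{-3/8})$.

\noindent\textbf{Step 2:} The final correction has relative error $N^{-3/8}$, so $F(\hat\theta)=-\xi^*+\cO(N^{-3/4})$.

\noindent\textbf{Step 3:} Under the qualitative hypotheses, Assumption~\ref{a:ns} holds on each sublevel set of $\norm F$ by compactness. Maximal inequalities show that the algorithm rarely leaves a large sublevel set.
\end{proof}

\section{Equilibrium Computation: Variational Inequalities and Markov Games}

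Let $\cC=\cC_1\times\dots\times\cC_p$ be a product of nonempty closed convex sets, with projection $\Pi$. Let $h(\cdot,x)$ be continuously differentiable and satisfy Assumption~\ref{a:lip}, and put $H=\E_\pi h$. The variational inequality asks for $z^*\in\cC$ with $\ip{H(z^*)}{z-z^*}\ge0$ for all $z\in\cC$. We write $v_i$ for the $i$-th block of a vector $v$.

\begin{assumption}[P-property]\label{a:p}
The Jacobian $\nabla H$ is $\Lambda$-Lipschitz, and for some $\mu>0$,
\[
\sum_{i=1}^p\max\{0,\ip{v_i}{(\nabla H(z)v)_i}\}\ge\mu\norm v^2\quad\text{for all }z\in\cC,\ v\in\R^d .
\]
\end{assumption}

The inequality holds for a uniform P-function, that is, when $\max_i\ip{z_i-z_i'}{H_i(z)-H_i(z')}\ge\mu\norm{z-z'}^2$ on a neighborhood of $\cC$. In particular, it holds for every linear complementarity problem with a P-matrix. It does not imply stability. For the cyclic shift $S$ on $\R^3$, the matrix $(I+3S)/4$ has positive principal minors and two eigenvalues with real part $-1/8$. An interior solution is then unstable for $\dot z=-H(z)$.

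We apply our algorithm to the normal map of \citet{robinson},
\begin{equation}\label{eq:normal}
f(\theta,x)=\tfrac12\big(h(\Pi\theta,x)+\theta-\Pi\theta\big).
\end{equation}

\begin{corollary}\label{cor:vi}
Let Assumptions~\ref{a:mix} and~\ref{a:p} hold. The solution $z^*$ exists and is unique. The map \eqref{eq:normal} satisfies Assumptions~\ref{a:lip} and~\ref{a:ns} with $\sigma=\mu/12$ and $r=\mu/(6\Lambda)$, and $\nu=\frac12\sup_x\norm{h(z^*,x)-H(z^*)}$. Hence Algorithm~\ref{al:main} achieves $\E\norm{\Pi\theta_K-z^*}^2\le\epsilon$ with expected sample complexity
\[
\cO\left(\frac{\tau\nu^2}{\mu^2\epsilon}\right)+\widetilde\cO\left(\frac{\tau(1+\Lambda R_0+\Lambda\nu)}{\mu^4}\right).
\]
\end{corollary}

The first term is the minimax rate for $\mu$-strongly monotone problems, by Theorem~\ref{thm:lower}.

Next, consider a zero-sum Markov game with finite action sets and discount $\gamma<1$, played under fixed behavior policies. A sample is $x=(s,a,b,s')$, with reward $|c(x)|\le c_{\max}$ and feature $\phi=\phi(s,a,b)$ of norm at most one. Let $V_\theta(s)$ be the value of the matrix game $[\phi(s,a,b)^\top\theta]_{a,b}$. Let $\bar\phi_\theta(s)$ be the mean feature under a measurably chosen equilibrium of that game. Define
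\[
f(\theta,x)=\tfrac12\big(c(x)+\gamma V_\theta(s')-\phi^\top\theta\big)\phi,\qquad
A_\theta=\E_\pi\big[\phi(\gamma\bar\phi_\theta(s')-\phi)^\top\big].
\]
Then $F(\theta)=0$ is the projected Shapley equation.

\begin{corollary}\label{cor:game}
Let Assumption~\ref{a:mix} hold. Suppose that $\smin\ge\sigma_0>0$ on the convex hull of the matrices $A_\theta$, with $\theta$ ranging outside a null set. Then the projected Shapley equation has a unique solution. Algorithm~\ref{al:main} finds it to mean-square error $\epsilon$ with expected sample complexity
\[
\cO\left(\frac{\tau(c_{\max}+\norm{\theta^*})^2}{\sigma_0^2\epsilon}\right)+\widetilde\cO\left(\frac\tau{\sigma_0^4}\right).
\]
It solves at most two matrix games per sample, using $\bar\phi_\theta(s')$ as the gradient of $V_\theta(s')$.
\end{corollary}

When one player has a single action, this is the equation of linear Q-learning with the exact maximum. The hypothesis holds whenever $\sup_\theta\norm{I+GA_\theta}_\star<1$ for some matrix $G$ and operator norm $\norm\cdot_\star$, since this bound passes to convex combinations. For finite models, this covers the negative definiteness, diagonal dominance and joint spectral radius conditions of \citet{melo}, \citet{limlee} and \citet{leelim}. Appendix~\ref{app:eq} gives an example that satisfies the hypothesis and has an unstable mean flow.

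\section{Conclusion}

We showed that a Lipschitz stochastic equation with nonsingular generalized Jacobians can be solved in one pass and linear memory, at the optimal statistical rate. Constant stepsizes and Markov mini-batches reduce the effect of instability and nonsmoothness to an additive cost. We have not shown that the factors $\sigma^{-4}$ and $1/r$ in this cost are necessary, and their optimal form remains open.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Convergence Analysis of Two Timescale Root Finding}\label{app:main}

\subsection{Preliminaries}

For $a>0$, let $z$ be uniform on the ball of radius $a$, and put $F_a(\theta)=\E F(\theta+z)$. The ball average of a Lipschitz map is continuously differentiable, and its Jacobian is the ball average of the Jacobian. We apply this to $F$ and to each $f(\cdot,x)$, and differentiate under $\E_\pi$, to get
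\begin{equation}\label{eq:smooth}
\norm{F_a(\theta)-F(\theta)}\le a,\qquad \nabla F_a(\theta)=\E\nabla F(\theta+z)=\E_\pi\E\nabla f(\theta+z,x).
\end{equation}
By continuity of $\smin$, Assumption~\ref{a:ns} extends to closed convex hulls.

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The Hadamard--L\'evy theorem states that a $C^1$ map of $\R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism onto $\R^d$. For $a\le r$ we have $\smin(\nabla F_a)\ge\sigma$. Thus $F_a$ is a diffeomorphism with a $(1/\sigma)$-Lipschitz inverse. Letting $a\to0$ gives the stated inequality. For any $y$, we have $\norm{F(F_a^{-1}(y))-y}\le a$. By the inequality, the points $F_a^{-1}(y)$ form a Cauchy family as $a\to0$, and $F$ maps their limit to $y$.
\end{proof}

The second bound in the next lemma is a version of the mini-batch lemma of \citet{xwl} and \citet{xl}.

\begin{lemma}\label{lem:batch}
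Let Assumption~\ref{a:mix} hold, and let $\psi$ be vector valued with $\sup_x\norm{\psi(x)}\le G$. Put $e=\frac1M\sum_{j=1}^M\psi(x_j)-\E_\pi\psi$. For every initial state,
\[
\norm{\E e}\le\frac{4G\tau}M,\qquad \E\norm e^2\le\frac{16G^2\tau}M .
\]
\end{lemma}

\begin{proof}
The total variation contraction coefficient of $P^\tau$ is at most $1/2$. Hence $\psi_0=\psi-\E_\pi\psi$ satisfies
\begin{equation}\label{eq:mix}
\sup_x\norm{P^j\psi_0(x)}\le2G\,2^{-\lfloor j/\tau\rfloor}\qquad(j\ge0).
\end{equation}
Since $\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau$, the first bound follows. For $i\le j$, conditioning on $x_i$ gives $\E\ip{\psi_0(x_i)}{\psi_0(x_j)}\le4G^22^{-\lfloor(j-i)/\tau\rfloor}$. The sum over all pairs is at most $16G^2\tau M$.
\end{proof}

Every batch starts at a stopping time, and the internal randomness is independent of the chain. We may therefore apply Lemma~\ref{lem:batch} and \eqref{eq:mix} conditionally on the past, to functions $\psi$ determined by the past.

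\begin{lemma}\label{lem:desc}
Let Assumptions~\ref{a:mix}--\ref{a:ns} hold, with $\norm u=1$ and $0<\delta\le r/2$. The output $\theta^+$ of $\Desc(\theta,u,\delta)$ satisfies
\[
\norm{\theta^+-\theta}\le\delta,\qquad \E\ip u{F(\theta^+)-F(\theta)}\le-\tfrac58\sigma\delta .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\norm{v_i}\le1$. Let $a=\sigma\delta/16$, and define
\[
\bar A_i=\int_0^1\nabla F_a(\vartheta_{i-1}+\lambda\alpha v_i)\,d\lambda,\qquad \bar q_i=\bar A_i^\top u .
\]
Integration along each segment gives
\begin{equation}\label{eq:ftc}
\ip u{F_a(\theta^+)-F_a(\theta)}=\frac\delta n\sum_{i=1}^n\ip{\bar q_i}{v_i}.
\end{equation}
By \eqref{eq:smooth}, $\frac1n\sum_i\bar A_i$ is an average of Jacobians of $F$ at points within $\delta+a\le r$ of $\theta$. The averaging measure gives no mass to $\mathcal N$. Assumption~\ref{a:ns} therefore yields, on every sample path,
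\begin{equation}\label{eq:large}
\Big\|\sum_i\bar q_i\Big\|\ge n\sigma .
\end{equation}

Let $\mathcal G_{i-1}$ be the history before step $i$. It determines $v_i$ and $\bar q_i$. We have $\norm{q_i}\le1$ almost surely. By \eqref{eq:smooth}, \eqref{eq:mix} and the choice of $g$,
\begin{equation}\label{eq:bias}
\norm{\E[q_i\mid\mathcal G_{i-1}]-\bar q_i}\le2\cdot2^{-g/\tau}\le\sigma/16 .
\end{equation}
The martingale $\sum_i(q_i-\E[q_i\mid\mathcal G_{i-1}])$ has $L^2$ norm at most $\sqrt n$. Together with \eqref{eq:large} and \eqref{eq:bias}, this gives
\[
\E\Big\|\sum_iq_i\Big\|\ge n\sigma-\frac{n\sigma}{16}-\sqrt n .
\]
For $\norm v\le1$, we have $\norm{v_{i+1}-v}^2\le\norm{v_i-v}^2-2\beta\ip{q_i}{v_i-v}+\beta^2$. Summing gives $\sum_i\ip{q_i}{v_i-v}\le\frac1{2\beta}+\frac{\beta n}2=\sqrt n$. Optimizing over $v$ yields $\sum_i\ip{q_i}{v_i}\le\sqrt n-\norm{\sum_iq_i}$. We take expectations and use \eqref{eq:bias} once more:
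\[
\E\sum_i\ip{\bar q_i}{v_i}\le-n\sigma+\frac{n\sigma}8+2\sqrt n\le-\tfrac34n\sigma .
\]
Substitute this into \eqref{eq:ftc}. Replacing $F_a$ by $F$ costs at most $2a=\sigma\delta/8$.
\end{proof}

\begin{lemma}\label{lem:corr}
Under Assumptions~\ref{a:mix}--\ref{a:ns}, the output $\theta^+$ and the number of iterations $T$ of $\Corr(\theta,y,\eta)$ satisfy
\[
\Lt{F(\theta^+)-F(\theta)+y}\le\eta\norm y,\qquad
\E T\le\frac{8\norm y}{\sigma r}+\frac8{\sigma^2}\log\frac4\eta .
\]
Each iteration uses $ng+M$ samples.
\end{lemma}

\begin{proof}
The case $y=0$ is immediate, so assume $y\ne0$. For $t\ge T$, freeze the iterates and set $\delta_t=0$. Write $W_t=\norm{w_t}$, and let $\E_t$ condition on the history before iteration $t$. Define the tracking increment
\[
e_t=w_{t+1}-w_t-\big(F(\theta^{t+1})-F(\theta^t)\big).
\]
Let $\mathcal H_t$ be the history just after $\theta^{t+1}$ is computed. Each term in the next mini-batch has norm at most $\delta_t$. Thus $\norm{w_{t+1}-w_t}\le\delta_t$, and Lemma~\ref{lem:batch} gives
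\begin{equation}\label{eq:et}
\norm{\E[e_t\mid\mathcal H_t]}\le\frac{4\tau\delta_t}M\le\frac{\sigma\delta_t}8,\qquad
\E[\norm{e_t}^2\mid\mathcal H_t]\le\frac{16\tau\delta_t^2}M .
\end{equation}

\emph{Drift.} By Lemma~\ref{lem:desc}, \eqref{eq:et} and $\delta_t\le\sigma W_t/2$,
\begin{equation}\label{eq:drift}
\E_tW_{t+1}^2\le W_t^2+2W_t\left(-\tfrac58+\tfrac18\right)\sigma\delta_t+\delta_t^2\le W_t^2-\tfrac12\sigma\delta_tW_t .
\end{equation}
Since $W_{t+1}\ge W_t-\delta_t\ge W_t/2$, we always have $W_t\ge\eta\norm y/4$. Jensen's inequality then turns \eqref{eq:drift} into
\begin{equation}\label{eq:drift2}
\E_tW_{t+1}\le W_t-\frac{\sigma\delta_t}4,\qquad \E_t\log W_{t+1}\le\log W_t-\frac{\sigma\delta_t}{4W_t}.
\end{equation}
Telescoping these three inequalities and using monotone convergence, we obtain
\begin{equation}\label{eq:sums}
\E\sum_t\delta_tW_t\le\frac{2\norm y^2}\sigma,\qquad
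\E_t\sum_{i\ge t}\delta_i\le\frac{4W_t}\sigma,\qquad
\E\sum_t\frac{\delta_t}{W_t}\le\frac4\sigma\log\frac4\eta .
\end{equation}

\emph{Running time.} For $t<T$, the definition of $\delta_t$ implies $1\le2\delta_t/r+2\delta_t/(\sigma W_t)$. Summing and applying \eqref{eq:sums} proves the bound on $\E T$. In particular, $T<\infty$ almost surely.

\emph{Tracking error.} From \eqref{eq:sums} we also get
\[
\E\sum_t\delta_t^2\le\norm y^2,\qquad
\E\Big(\sum_t\delta_t\Big)^2\le2\,\E\sum_t\delta_t\,\E_t\sum_{i\ge t}\delta_i\le\frac{16\norm y^2}{\sigma^2}.
\]
Split $e_t=b_t+m_t$, where $b_t=\E[e_t\mid\mathcal H_t]$. The $m_t$ are martingale differences. By \eqref{eq:et} and the choice of $M$,
\begin{equation}\label{eq:track}
\Big\|\sum_t\norm{b_t}\Big\|_{L^2}\le\frac{16\tau\norm y}{\sigma M}\le\frac{\eta\norm y}4,\qquad
\Big\|\sum_tm_t\Big\|_{L^2}\le4\sqrt{\frac\tau M}\norm y\le\frac{\eta\norm y}4 .
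\end{equation}
Finally, the definition of $e_t$ gives
\begin{equation}\label{eq:ident}
F(\theta^t)-F(\theta)+y=w_t-\sum_{i<t}e_i .
\end{equation}
At $t=T$ we have $W_T\le\eta\norm y/2$. Adding the two bounds in \eqref{eq:track} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R_k=\Lt{F(\theta_k)}$ and $\xi_k=y_k-F(\theta_k)$. By Lemma~\ref{lem:inv}, $\norm{f(\theta_k,x)}\le\nu+\norm{F(\theta_k)}/\sigma$. Lemma~\ref{lem:batch} and $N_k\ge1296\tau/\sigma^2$ give
\begin{equation}\label{eq:xi}
\Lt{\xi_k}\le4\sqrt{\frac\tau{N_k}}\left(\nu+\frac{R_k}\sigma\right)\le4\nu\sqrt{\frac\tau{N_k}}+\frac{R_k}9 .
\end{equation}
Lemma~\ref{lem:corr}, applied conditionally, gives $\Lt{F(\theta_{k+1})+\xi_k}\le\frac18\Lt{y_k}\le\frac18(R_k+\Lt{\xi_k})$. Therefore
\begin{equation}\label{eq:rec}
R_{k+1}\le\frac{R_k}8+\frac98\Lt{\xi_k}\le\frac{R_k}4+\frac92\nu\sqrt{\frac\tau{N_k}} .
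\end{equation}
Since $N_{K-1-i}\ge4^{-i}N$, unrolling yields
\begin{equation}\label{eq:RK}
R_K\le4^{-K}R_0+\frac92\nu\sqrt{\frac\tau N}\sum_{i\ge0}2^{-i}=4^{-K}R_0+9\nu\sqrt{\frac\tau N}.
\end{equation}
The error bound follows from Lemma~\ref{lem:inv} after squaring.

We now count samples. Since $\sqrt{\tau/N_k}\le\sigma/36$, \eqref{eq:rec} also gives $R_k\le4^{-k}R_0+\sigma\nu/6$. With \eqref{eq:xi}, this implies
\begin{equation}\label{eq:sumy}
\sum_{k<K}\Lt{y_k}\le\sum_{k<K}\big(R_k+\Lt{\xi_k}\big)\le2R_0+K\sigma\nu .
\end{equation}
By Lemma~\ref{lem:corr}, the expected total number of iterations of \Corr{} is at most
\[
\frac{8(2R_0+K\sigma\nu)}{\sigma r}+\frac{8K\log32}{\sigma^2}.
\]
For $\eta=1/8$, each iteration uses $ng+M=\cO(\tau\sigma^{-2}\log(2/\sigma))$ samples. The outer batches use at most $4N/3+K(1296\tau/\sigma^2+1)$ more. Adding these counts proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

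Set $b=4\sigma\sqrt\epsilon/\nu\le1/2$, and let $\pi_\pm$ be the laws on $\{-1,1\}$ with means $\pm b$. Each chain starts at $1$. At every step it is redrawn from $\pi_\pm$ with probability $1/\tau$, and otherwise it stays put. Its mixing time is at most $2\tau$. Let $f(\theta,x)=\sigma\theta-\nu x/2$. The roots are $\pm2\sqrt\epsilon$, and the noise at each root is at most $\nu$.

By Markov's inequality, the sign of the estimator identifies the problem with error probability at most $1/4$. The two laws of the stopped experiment thus have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

By convexity, the relative entropy of one transition is at most $\tau^{-1}b\log\frac{1+b}{1-b}\le4b^2/\tau$. Let $\bar N$ be the expected number of samples under $\pi_+$. The chain rule up to the stopping time gives $4b^2\bar N/\tau\ge1/2$. Hence $\bar N\ge\tau\nu^2/(128\sigma^2\epsilon)$. \qed

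\section{Convergence Analysis of the Final Correction}\label{app:eff}

\subsection{Proof of Theorem~\ref{thm:eff}}

Here $N^{3/4}\le4^K\le4N^{3/4}$. By \eqref{eq:RK} and Lemma~\ref{lem:inv}, both $\Lt{F(\bar\theta)}$ and $\Lt{\bar\theta-\theta^*}$ are $\cO(N^{-3/8})$. Apply Lemma~\ref{lem:batch} to $f(\bar\theta,\cdot)-f(\theta^*,\cdot)$ and to $f(\theta^*,\cdot)$:
\[
\Lt{y-F(\bar\theta)-\xi^*}\le4\sqrt{\tau/N}\,\Lt{\bar\theta-\theta^*}=\cO(N^{-7/8}),\qquad \Lt{\xi^*}\le4\nu\sqrt{\tau/N}.
\]
Thus $\Lt y=\cO(N^{-3/8})$. Lemma~\ref{lem:corr} with $\eta=N^{-3/8}$ gives
\begin{equation}\label{eq:exp}
\Lt{F(\hat\theta)+\xi^*}\le\eta\Lt y+\Lt{y-F(\bar\theta)-\xi^*}=\cO(N^{-3/4}).
\end{equation}
The expansion follows from Lemma~\ref{lem:inv}. The preliminary run uses $\cO(N^{3/4})$ expected samples. The last call to \Corr{} has $\cO(\log N)$ expected iterations, each using $\cO(N^{3/4})$ samples. All constants have the stated polynomial dependence.

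For the covariance, put $f^*=f(\theta^*,\cdot)$ and $\chi=\sum_{j\ge0}P^jf^*$, which is bounded by \eqref{eq:mix}. Index the batch by $1,\dots,N$. Since $f^*=\chi-P\chi$,
\[
N\xi^*=\sum_{j=1}^N\big(\chi(x_j)-P\chi(x_{j-1})\big)+P\chi(x_0)-P\chi(x_N).
\]
The sum is a martingale with bounded increments, so Burkholder's inequality gives $\E\norm{\xi^*}^4=\cO(N^{-2})$. The conditional covariance of the $j$-th increment is a bounded function of $x_{j-1}$. By \eqref{eq:mix}, $N\E[\xi^*\xi^{*\top}]$ therefore converges to its stationary limit $\Sigma$, uniformly in $x_0$.

Suppose $F$ has Jacobian $A$ at $\theta^*$. Lemma~\ref{lem:inv} implies $\smin(A)\ge\sigma$ and
\[
F^{-1}(\zeta)=\theta^*+A^{-1}\zeta+\omega(\zeta),\qquad \norm{\omega(\zeta)}\le2\norm\zeta/\sigma,\qquad \omega(\zeta)=o(\norm\zeta)\ \text{ as }\zeta\to0 .
\]
The fourth moment bound makes $N\norm{\xi^*}^2$ uniformly integrable, so $N\E\norm{\omega(-\xi^*)}^2\to0$. Hence $\Lt{\hat\theta-\theta^*+A^{-1}\xi^*}=o(N^{-1/2})$, which gives the covariance limit. \qed

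\subsection{Proof of Theorem~\ref{thm:clarke}}

The theorem of \citet{clarke} states that a Lipschitz map has a local Lipschitz inverse near any point where all matrices in $\partial F$ are nonsingular. Coercivity makes $F$ proper. A proper local homeomorphism of $\R^d$ is a covering map, hence a homeomorphism. So $F^{-1}$ exists and is Lipschitz on every ball.

\emph{Localization.} Fix $D>R_0$, and let $\Omega=\{\theta:\norm{F(\theta)}\le D\}$, which is compact. The map $\partial F$ is upper semicontinuous with compact convex values. Thus each point has a neighborhood whose Jacobians lie in one compact convex set of nonsingular matrices. A finite subcover gives $\sigma_D,r_D>0$ for which the condition in Assumption~\ref{a:ns} holds at all centers in $\Omega$. After decreasing $\sigma_D$, we also have $\norm{\theta-\theta^*}\le\norm{F(\theta)}/\sigma_D$ on $\Omega$. For large $N$, the algorithm's parameters satisfy $\sigma\le\sigma_D$ and $r\le r_D$, and its $\tau$ satisfies Assumption~\ref{a:mix}.

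For the analysis, abort the run at the end of the first iteration of \Corr{} that produces a point outside $\Omega$. Set all later steps and batch vectors to zero. Every call to \Desc{} now starts in $\Omega$. Hence \eqref{eq:et}--\eqref{eq:ident} and the bound on $\E T$ remain valid, with $T$ the time of termination or abort. The error bound of Lemma~\ref{lem:corr} holds after multiplying the error by the indicator that the call is not aborted.

Define $R_k$ with the indicator of no abort so far. Then \eqref{eq:xi}--\eqref{eq:sumy} hold unchanged, and \eqref{eq:exp} holds with the indicator of no abort. Their constants are now polynomial in $\log N$. Consequently,
\begin{equation}\label{eq:local}
\Lt{(F(\hat\theta)+\xi^*)\mathbf 1_{\text{no abort}}}\le N^{-3/4}(\log N)^{\cO(1)}.
\end{equation}
The stopped run uses at most $N^{3/4}(\log N)^{\cO(1)}$ expected samples outside the batch of size $N$.

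\emph{Probability of an abort.} Consider a call with input $(\theta,y)$, and put $\xi=y-F(\theta)$. By \eqref{eq:ident},
\[
F(\theta^t)=-\xi+w_t-\sum_{i<t}e_i .
\]
By \eqref{eq:drift2}, $W_t$ is a nonnegative supermartingale. By \eqref{eq:track} and Doob's inequality, $\sup_t\norm{\sum_{i<t}e_i}$ has conditional $L^2$ norm at most $\norm y$. An abort requires one of the three terms to exceed $D/3$ in norm. Its probability in this call is thus at most $3(\E\norm\xi+2\E\norm y)/D$.

We sum over calls using \eqref{eq:sumy}, noting that $K\sigma\le1$ for large $N$. The last call contributes $o(1)$. Therefore
\[
\limsup_{N\to\infty}\mathbb P(\text{abort})\le\frac{9(2R_0+\nu)}D .
\]
Since $D$ is arbitrary, Markov's inequality shows that the original algorithm terminates within $N+N^{7/8}$ samples with probability tending to one. Likewise, \eqref{eq:local} gives $\sqrt N(F(\hat\theta)+\xi^*)\to0$ in probability. The expansion follows because $\xi^*\to0$ in probability and $F^{-1}$ is Lipschitz near $0$.

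Finally, dropping the first $\lceil N^{1/4}\rceil$ terms changes $\sqrt N\xi^*$ by $o(1)$. The remaining samples are within $o(1)$ of a stationary trajectory in total variation, uniformly in the starting state. The central limit theorem for bounded functions of a uniformly ergodic chain shows that $\sqrt N\xi^*$ is asymptotically Gaussian with covariance $\Sigma$. The delta method proves the last claim. \qed

\section{Convergence Analysis of the Equilibrium Problems}\label{app:eq}

\subsection{Proof of Corollary~\ref{cor:vi}}

Both $\Pi$ and $I-\Pi$ are nonexpansive, so \eqref{eq:normal} satisfies Assumption~\ref{a:lip}. Also $\mu\le1$, since $\norm{\nabla H}\le1$. Each block of $\Pi$ is the $1$-Lipschitz gradient of a convex function. Hence, almost everywhere, $\nabla\Pi$ belongs to the convex set $\mathcal D$ of symmetric block diagonal matrices $D$ with $0\preceq D\preceq I$.

Fix $\theta$, and let $J=\nabla H(\Pi\theta)$ and $D\in\mathcal D$. Suppose $(JD+I-D)\zeta=b$, and put $v=D\zeta$. For each block,
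\[
\ip{v_i}{(Jv)_i}=\ip{v_i}{b_i}-\zeta_i^\top D_i(I-D_i)\zeta_i\le\norm{v_i}\norm{b_i}.
\]
Assumption~\ref{a:p} and the Cauchy--Schwarz inequality give $\norm v\le\norm b/\mu$. Since $\zeta=v+b-Jv$, we get $\norm\zeta\le3\norm b/\mu$. Thus $\smin(JD+I-D)\ge\mu/3$.

For almost every $\theta'$ within distance $r$ of $\theta$, the chain rule gives $\nabla F(\theta')=\frac12(JD+I-D)+E$, with $D\in\mathcal D$ and $\norm E\le\Lambda r/2$. Matrices of this form make up a convex set. Their least singular values are at least $\mu/6-\Lambda r/2\ge\mu/12$. When $\Lambda=0$, we have $E=0$ and may take $r=\infty$. This proves Assumption~\ref{a:ns}.

A point $z$ solves the variational inequality exactly when $z=\Pi(z-H(z))$. So $z\mapsto z-H(z)$ and $\theta\mapsto\Pi\theta$ are mutually inverse maps between solutions and roots of $F$. Lemma~\ref{lem:inv} gives existence and uniqueness. Moreover, $f(\theta^*,x)=\frac12(h(z^*,x)-H(z^*))$ and $\norm{\Pi\theta_K-z^*}\le\norm{\theta_K-\theta^*}$. Theorem~\ref{thm:main} completes the proof. \qed

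\subsection{Proof of Corollary~\ref{cor:game}}

Fix $s$, and let $Q_\theta=[\phi(s,a,b)^\top\theta]_{a,b}$, with chosen equilibrium $(p_\theta,q_\theta)$. The saddle point inequalities give
\[
p_\theta^\top(Q_{\theta'}-Q_\theta)q_{\theta'}\le V_{\theta'}(s)-V_\theta(s)\le p_{\theta'}^\top(Q_{\theta'}-Q_\theta)q_\theta .
\]
Hence $V_\theta(s)$ is $1$-Lipschitz in $\theta$, and Assumption~\ref{a:lip} holds. Almost every $\theta$ is both a differentiability point of $V_\theta(s)$ and a point of approximate continuity of the measurable map $(p_\theta,q_\theta)$. At such a point, the display implies $\nabla_\theta V_\theta(s)=\bar\phi_\theta(s)$. The stated product oracle is therefore valid.

By Fubini's theorem and dominated convergence, $\nabla F(\theta)=A_\theta/2$ almost everywhere. Thus Assumption~\ref{a:ns} holds with $\sigma=\sigma_0/2$ and $r=\infty$. Since $\nu\le c_{\max}/2+\norm{\theta^*}$, the claim follows from Lemma~\ref{lem:inv} and Theorem~\ref{thm:main}. \qed

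\medskip
\noindent\textbf{An unstable example.} Take one player, $d=1$, $\gamma=0.9$ and states $s\in\{-1,1\}$. The two actions have features $s/4$ and $s$. The behavior policy always takes the first action, and the state is retained with probability $0.9$. For every $\theta\ne0$ we have $\bar\phi_\theta(1)-\bar\phi_\theta(-1)=5/4$, so
\[
A_\theta=0.9\cdot\frac{0.8}8\cdot\frac54-\frac1{16}=\frac1{20}.
\]
Corollary~\ref{cor:game} applies with $\sigma_0=1/20$, while the mean flow of Q-learning diverges from every initial point other than $\theta^*$.

\end{document}
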